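# Exact Conditions for Countries' Survival in Networks of Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the power allocation game of Li and Morse. Powers are positive, and a deviation is profitable if it secures the deviator's survival or is a Pareto improvement in its goals. Li, Morse, Liu and Başar gave survival conditions for complete and bipartite adversary graphs. For environments without friends, we characterize all equilibrium outcomes on every adversary graph by two families of Hall-type inequalities, which can be tested for a given outcome in polynomial time. Exact conditions follow for a country to be the sole survivor in some equilibrium, to be safe in some equilibrium, and to survive in every equilibrium. If, in addition, no country's power equals that of its adversaries combined, uniqueness of the survival prediction also has an exact polynomial-time test. With such ties, deciding uniqueness is coNP-complete. When friends are allowed, we give sufficient conditions, and we show that deciding sole survival is NP-hard and deciding guaranteed survival is coNP-hard.

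## I. Introduction

In [1], Li, Morse, Liu and Başar used the *power allocation game* (PAG) of [2] to ask when a country can survive among friends and adversaries. For a complete adversary graph, they showed that any country can be the only survivor if each country is weaker than all the others together. For bipartite adversary graphs, they stated one necessary and one sufficient condition for a country to be safe. They also stated sufficient conditions for survival in every equilibrium and for the game's prediction to be unique.

These results leave a basic question open: on a given network, exactly which combinations of safe, precarious and unsafe countries occur in equilibrium?

Later work treats special outcomes or special networks. The closest is that of Li and Morse [3], who brought Hall's condition and maximum flows into the PAG. They characterized, on complete and bipartite graphs, the existence of a balanced equilibrium, in which all countries with adversaries are precarious. Li, Yue, Liu and Morse [4] compute equilibria for given total preference orders by examining all $3^n$ candidate outcomes. Zhang, Li and Mei [5] study an integer version in which countries count the goals they attain. They construct an equilibrium in which every country survives, and they study the number of safe countries on complete adversary graphs.

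This paper answers the question for every environment without friends, with positive powers and the equilibrium notion of Section II (Theorem 1). In that setting the conditions of [1] are improved as follows.

- The complete graph theorem becomes a necessary and sufficient condition on an arbitrary graph (Theorem 2).
- The two bipartite conditions are replaced by one exact condition on an arbitrary graph. Deciding it is NP-complete, already on bipartite graphs (Theorem 3).
- Survival in every equilibrium has an exact polynomial-time test (Theorem 4).
- So does uniqueness of the prediction, if no country is exactly as strong as its adversaries combined. Without that restriction the problem is coNP-complete (Theorem 8).

For general environments with friends we obtain sufficient conditions only (Theorems 5 and 7). Theorem 6 shows that the polynomial-time tests of Theorems 1, 2 and 4 cannot be extended to these environments unless P = NP. Examples 2–4 show that three of the sufficient conditions in [1] need correction.

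Section II fixes the model. Section III treats survival without friends and then with friends, and Section IV treats unique predictions.

## II. The Power Allocation Game

The countries have labels in $\mathbf n=\{1,\dots,n\}$, and country $i$ has power $p_i>0$. Its friends $\mathcal F_i$ and adversaries $\mathcal A_i$ are disjoint subsets of $\mathbf n\setminus\{i\}$, and both relations are symmetric. For $X\subseteq\mathbf n$ write
$$p(X)=\sum_{i\in X}p_i,\qquad \mathcal A_X=\bigcup_{i\in X}\mathcal A_i,\qquad \mathcal F_X=\bigcup_{i\in X}\mathcal F_i .$$
Let $t_i=p(\mathcal A_i)$ and $x^+=\max\{x,0\}$. In statements about computation, the powers are rational.

An *allocation* is a nonnegative real matrix $U=[u_{ij}]$ with row sums $p_i$, where $u_{ij}=0$ unless $j\in\{i\}\cup\mathcal F_i\cup\mathcal A_i$. Country $i$ chooses row $i$, and $u_{ii}$ is its *reserve*. In the constructions below, all power not mentioned is held in reserve. The support and threat of country $i$ are
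$$\sigma_i=u_{ii}+\sum_{j\in\mathcal F_i}u_{ji}+\sum_{j\in\mathcal A_i}u_{ij},\qquad \tau_i=\sum_{j\in\mathcal A_i}u_{ji}.$$
It is *safe*, *precarious* or *unsafe* according as $\sigma_i>\tau_i$, $\sigma_i=\tau_i$ or $\sigma_i<\tau_i$. It *survives* if it is not unsafe. We call it *contained* if it is not safe.

The *attained goals* of country $i$ form the set
$$G_i(U)=\{j\in\{i\}\cup\mathcal F_i: j\text{ survives}\}\cup\{j\in\mathcal A_i: j\text{ is contained}\}.$$
By Axiom 1 of [1], country $i$ weakly prefers $V$ to $U$ if $G_i(V)\supseteq G_i(U)$. By Axiom 2, it strongly prefers $V$ if it survives under $V$ but not under $U$. These axioms order allocations only partially, and we call a deviation *profitable* if it is strictly better in that order. Thus a change of row $i$ from $U$ to $V$ is profitable if

- $G_i(V)\supsetneq G_i(U)$, or
- $i$ survives under $V$ but not under $U$.

An *equilibrium* is an allocation with no profitable deviation. This is the Pareto-improvement formulation that [5] attributes to Li and Morse. Completing the preferences in a way that keeps these deviations profitable can only remove equilibria. Any property proved below for every equilibrium therefore persists under such a completion.

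For $k\in G_j(U)\setminus\{j\}$, define the *commitment*
$$c_{jk}=\bigl(u_{jk}-|\sigma_k-\tau_k|\bigr)^+ .$$
This is the least amount that $j$ can allocate to $k$ without losing that goal, the other rows being fixed. Put $c_{jk}=0$ for all other $k$, and $c_j=\sum_k c_{jk}$.

**Lemma 1.**

(a) *In any environment, $\sum_{j\in\mathcal A_k}c_{jk}\le\sigma_k$ and $\sum_{j\in\mathcal F_k}c_{jk}\le\tau_k$. The first sum is zero if $k$ is safe.*

(b) *If no country has a friend, $U$ is an equilibrium if and only if*
$$p_j-c_j<p_k-(\tau_k-u_{jk})\quad\text{for every safe }k\text{ and every }j\in\mathcal A_k. \tag{1}$$

*Proof:* For nonnegative $x_j$ and $\delta$ we have $\sum_j(x_j-\delta)^+\le(\sum_jx_j-\delta)^+$. Apply this to the attacks on a contained $k$ with $\delta=\tau_k-\sigma_k$, and to the transfers to a surviving $k$ with $\delta=\sigma_k-\tau_k$. In the remaining cases the sums vanish. This proves (a).

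Without friends, $\sigma_k=p_k$ always, so no country can change its own state. Country $j$ can keep its goals and also contain a safe adversary $k$ exactly when $p_j\ge c_j+p_k-(\tau_k-u_{jk})$. This proves (b). ∎

## III. Countries' Survival

### A. Survival without Friends

Throughout this subsection no country has a friend.

*Example 1.* Six countries of power 1 form the adversary path $1-2-3-4-5-6$. Let $u_{21}=u_{32}=u_{45}=u_{56}=1$. This is an equilibrium in which the adversaries 3 and 4 are both safe, because every country that could attack them is tied down elsewhere.

An outcome thus has two requirements. There must be enough power to contain the countries that are not safe, and containing them must absorb enough power to leave the others alone.

A *plan* for $T\subseteq\mathbf n$ is an allocation with $\tau_k=p_k$ for $k\in T$ and $\tau_k=0$ otherwise. Call $T$ *containable* if it has a plan. Under a plan, $p_j-c_j=u_{jj}$. By Lemma 1, a plan is therefore an equilibrium if and only if
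$$u_{jj}<p_k\quad\text{for all }j\text{ and all }k\in\mathcal A_j\setminus T. \tag{2}$$

We use Gale's theorem [6] in the following form. In a bipartite transportation network with uncapacitated edges, the demands can be met within the supplies if and only if no set of demand nodes requires more than the total supply of its neighbors. The next lemma is a strict version of the classical symmetric supply-demand theorem [7, Ch. II].

**Lemma 2.**

(a) *$T$ is containable if and only if $p(X)\le p(\mathcal A_X)$ for all $X\subseteq T$.*

(b) *Let $T$ be containable, let $J\subseteq\mathbf n$, and let $m_j>0$ for $j\in J$. Suppose that*
$$\sum_{j\in Y}(p_j-m_j)<p(\mathcal A_Y\cap T)\quad\text{for all nonempty }Y\subseteq J. \tag{3}$$
*Then $T$ has a plan with $u_{jj}<m_j$ for all $j\in J$.*

*Proof:* Part (a) is Gale's theorem. For (b), choose $\varepsilon>0$, smaller than every $m_j$, such that (3) still holds with $m_j-\varepsilon$ in place of $m_j$. Put $b_j=(p_j-m_j+\varepsilon)^+$ on $J$ and $b_j=0$ elsewhere. Then $b_j\le p_j$, and
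$$\sum_{j\in Y}b_j\le p(\mathcal A_Y\cap T)\quad\text{for every }Y.$$
Apply Gale's theorem with the $b_j$ as demands. It gives attacks on $T$ in which each $j$ spends exactly $b_j$ and each $k\in T$ receives at most $p_k$.

Regard these attacks as a flow from a source, through attackers $j$ and targets $k\in\mathcal A_j\cap T$, to a sink. The source arcs have capacities $p_j$ and the sink arcs have capacities $p_k$. Augment along shortest paths until the flow is maximum. No augmentation decreases the flow on a source arc. The final flow saturates all sink arcs, because $T$ is containable. It is therefore a plan, and $u_{jj}\le p_j-b_j<m_j$ on $J$. ∎

The main result follows.

**Theorem 1 (All Equilibrium Outcomes).** *Suppose no country has a friend. Partition $\mathbf n$ into possibly empty sets $S,P,D$, and put $T=P\cup D$. For $j\in\mathcal A_S$ let $m_j=\min\{p_k:k\in\mathcal A_j\cap S\}$. There is an equilibrium whose safe, precarious and unsafe countries are $S$, $P$ and $D$, respectively, if and only if*

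(a) *$p(X)\le p(\mathcal A_X)$ for every $X\subseteq T$, with strict inequality whenever $X$ meets $D$; and*

(b) *$\sum_{j\in Y}(p_j-m_j)<p(\mathcal A_Y\cap T)$ for every nonempty $Y\subseteq\mathcal A_S$.*

*Both conditions can be tested in polynomial time.*

*Proof:* Suppose such an equilibrium exists. For $X\subseteq T$,
$$p(X)\le\sum_{k\in X}\tau_k\le p(\mathcal A_X),$$
and the first inequality is strict if $X$ meets $D$. This is (a). For $j\in\mathcal A_S$, applying (1) to its weakest safe adversary gives $c_j>p_j-m_j$. Lemma 1(a) gives $\sum_{j\in Y}c_j\le p(\mathcal A_Y\cap T)$. Together these yield (b).

Conversely, assume (a) and (b). By Lemma 2 there is a plan $U^0$ for $T$ with $u^0_{jj}<m_j$ on $\mathcal A_S$. It is an equilibrium by (2). By (a) and Gale's theorem, for small $\delta>0$ there is also an allocation $U^1$ whose threats are $0$ on $S$, $p_k$ on $P$, and $p_k+\delta$ on $D$.

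Let $U^\varepsilon=(1-\varepsilon)U^0+\varepsilon U^1$. For $0<\varepsilon\le1$ this allocation has the prescribed states. Its contained set is $T$ for all $\varepsilon\in[0,1]$, so both sides of (1) are continuous in $\varepsilon$. These strict inequalities hold at $\varepsilon=0$, and hence for small $\varepsilon>0$.

For the last claim, scale the powers to integers, so that a valid strict inequality has a gap of at least 1. Condition (a) is then Gale's condition for demands $p_k$ on $P$ and $p_k+\frac1{n+1}$ on $D$. Likewise, for any set $T$, a system (3) with integer data is equivalent to Gale's condition for demands $(p_j-m_j+\frac1{n+1})^+$ on $J$ and supplies $p_k$ on $T$. Each test is one maximum flow computation. ∎

**Theorem 2 (Sole Survivor).** *Suppose no country has a friend and $n\ge2$. Country $i$ is the only survivor in some equilibrium if and only if every group of other countries is weaker than its adversaries. In other words, the condition is*
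$$p(X)<p(\mathcal A_X)\quad\text{for all nonempty }X\subseteq\mathbf n\setminus\{i\}. \tag{4}$$
*Every country has such an equilibrium if and only if the adversary graph is connected and $p(I)<p(\mathcal A_I)$ for every nonempty independent set $I$.*

*Proof:* Since $\sum_k\tau_k\le p(\mathbf n)$, a sole survivor is safe. Apply Theorem 1 with $S=\{i\}$ and $D=\mathbf n\setminus\{i\}$. Condition (a) is (4). It implies (b), because for nonempty $Y\subseteq\mathcal A_i$,
$$p(Y)-|Y|p_i\le p(Y)-p_i<p(\mathcal A_Y)-p_i=p(\mathcal A_Y\setminus\{i\}).$$

Hence every country can be the sole survivor exactly when $p(X)<p(\mathcal A_X)$ for all nonempty proper subsets $X$. This forces connectivity, since a component $X$ has $\mathcal A_X\subseteq X$. It then covers all nonempty independent sets.

The converse uses a standard reduction from matching theory [8]. Let $X$ be nonempty and proper. The set $I=X\setminus\mathcal A_X$ is independent, $\mathcal A_I\subseteq\mathcal A_X\setminus X$, and
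$$p(\mathcal A_X)-p(X)=p(\mathcal A_X\setminus X)-p(I).$$
If $I\neq\emptyset$, this is at least $p(\mathcal A_I)-p(I)>0$. If $I=\emptyset$, it is positive by connectivity. ∎

In a complete graph the nonempty independent sets are single countries. This special case gives [1, Theorem 3], for positive powers, together with its converse.

*Example 2.* Take the adversary path $1-2-3$ with $p=[1,2,5]$. Since $p_2<p_1+p_3$, country 1 meets the sufficient condition for safety in [1, Theorem 5]. But country 2 can never contain country 3, so it loses nothing by attacking country 1. Country 1 is therefore safe in no equilibrium. Only a containable country can tie an adversary down.

**Theorem 3 (Possibility of Safety).** *Suppose no country has a friend. Country $i$ is safe in some equilibrium if and only if there is a containable set $T\subseteq\mathbf n\setminus\{i\}$ with*
$$\sum_{j\in Y}(p_j-p_i)<p(\mathcal A_Y\cap T)\quad\text{for all nonempty }Y\subseteq\mathcal A_i. \tag{5}$$
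*The equilibrium can be chosen so that every country survives. Deciding whether $i$ is safe in some equilibrium is NP-complete, even for bipartite graphs with powers in $\{1,3\}$.*

*Proof:* Necessity follows from Theorem 1, since $m_j\le p_i$ for $j\in\mathcal A_i$.

For sufficiency, enlarge $T$ to a maximal containable subset of $\mathbf n\setminus\{i\}$. This preserves (5). Lemma 2 gives a plan with $u_{jj}<p_i$ for $j\in\mathcal A_i$, so (2) holds for $k=i$. It holds for every other $k\notin T$, since otherwise $T\cup\{k\}$ would be containable. The plan is thus an equilibrium in which $i$ is safe and every country survives.

The set $T$ is a certificate that can be checked in polynomial time. For hardness we reduce from Exact Cover by 3-Sets [9]. An instance consists of a nonempty set $E$ and a family of triples whose union is $E$. It asks whether some of the triples partition $E$.

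Create a country of power 1 for each element and a country of power 3 for each triple. Make each triple an adversary of its three elements. Add a country $i$ of power 1 that is an adversary of every element. The graph is bipartite.

An exact cover is a containable set satisfying (5), whose left side is zero. Conversely, let $T$ be containable and satisfy (5). Taking $Y=\{e\}$ shows that each element $e$ lies in a triple of $T$. Two distinct intersecting triples have total power 6, while their adversaries have total power at most 5. Hence the triples in $T$ are disjoint and form an exact cover. ∎

The criterion simplifies when $\mathbf n$ itself is containable, for instance when the balancing equilibrium of [1] exists. One may then take $T=\mathbf n\setminus\{i\}$, and (5) holds for $|Y|\ge2$ because $p(Y)\le p(\mathcal A_Y)$. So in this case $i$ can be safe if and only if $p_j<t_j$ for all $j\in\mathcal A_i$.

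We turn to survival in every equilibrium. The inequality $p_i\ge t_i$ suffices [1, Theorem 1], but it is not necessary. On the adversary path with powers $[1,2,1]$, both end countries are precarious in every equilibrium. The following definition captures all such exceptions.

A *leaf* is a country with exactly one adversary. A *packing at $j$* is a set $M\subseteq\mathcal A_j$ of leaves with $p(M)\le p_j$. It is *perfect* if $p(M)=p_j$, and *maximal* if no leaf can be added. A leaf $i$ with $\mathcal A_i=\{j\}$ and $p_i<p_j$ is *sheltered* if

- (S1) every non-leaf $k\in\mathcal A_j$ satisfies $p_k+p_i\ge t_k$; and
- (S2) every maximal packing at $j$ that contains $i$ is perfect.

Minimizing the weight of a maximal packing is a case of the lazy bureaucrat problem [10]. Here we only need to know whether all maximal packings are perfect, and this can be decided efficiently.

**Theorem 4 (Guaranteed Survival).** *Suppose no country has a friend. Country $i$ survives in every equilibrium if and only if $p_i\ge t_i$ or $i$ is a sheltered leaf. Otherwise there is an equilibrium in which $i$ is the only unsafe country. The condition can be tested in polynomial time.*

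*Proof:* *Sufficiency.* The case $p_i\ge t_i$ is immediate. Suppose a sheltered leaf $i$, with adversary $j$, is unsafe in an equilibrium. Let $M$ be the set of contained adversaries of $j$.

If $k\in M$ were not a leaf, Theorem 1(a) with $X=\{i,k\}$ would give $p_i+p_k<t_k$, contrary to (S1). So $M$ consists of leaves, and taking $X=M$ gives $p(M)<p_j$. For any $k\in\mathcal A_j\setminus M$, Theorem 1(b) with $Y=\{j\}$ gives $p_j-p_k<p(M)$. Thus $M$ is an imperfect maximal packing containing $i$, contrary to (S2).

*Necessity.* Any plan can be *completed* to an equilibrium plan, by a process similar to the monotone construction in [5]. While (2) fails for some $j$ and $k$, move $p_k$ from the reserve of $j$ to an attack on $k$. Each step enlarges the contained set, so the process stops. In total, each reserve falls by $p(Z)$ for some $Z\subseteq\mathbf n$.

It suffices to find an equilibrium plan in which $i$ is contained and some $j\in\mathcal A_i$ has a positive reserve. Moving a small part of that reserve onto $i$ then makes $i$ alone unsafe and preserves the strict inequalities (1). Assume that $p_i<t_i$ and that $i$ is not a sheltered leaf. There are three cases.

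1. Country $i$ is not a leaf. Fix $j\in\mathcal A_i$. For every $y$ in the nonempty interval
$$\max\{0,\,p_i-t_i+p_j\}<y<\min\{p_i,p_j\},$$
there is a plan for $\{i\}$ with $u_{ji}=y$. Choose $y$ so that $p_j-y$ is none of the finitely many numbers $p(Z)$. After completion, the reserve of $j$ is nonzero.

2. Country $i$ is a leaf with adversary $j$, and (S1) fails at $k$. For every $y$ in the nonempty interval
$$\max\{0,\,p_k-t_k+p_j\}<y<\min\{p_k,\,p_j-p_i\},$$
there is a plan for $\{i,k\}$ with $u_{ji}=p_i$ and $u_{jk}=y$. Choose $y$ so that $p_j-p_i-y$ is none of the numbers $p(Z)$, and complete the plan.

3. Country $i$ is a leaf with adversary $j$, (S1) holds, and $i$ lies in an imperfect maximal packing $M$. Start from the plan for $M$. The reserve $p_j-p(M)$ is positive. It is smaller than the power of each leaf in $\mathcal A_j\setminus M$. It is also smaller than the power of each non-leaf $k\in\mathcal A_j$, since $p_k\ge t_k-p_i>p_j-p_i$. Completion therefore leaves it unchanged.

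*The test.* Only (S2) requires an argument. Let $v_1\le\dots\le v_r$ be the powers of the other leaves at $j$, and put $s_h=v_1+\dots+v_h$, with $s_0=0$. For $\rho\ge0$, let $\Phi(h,\rho)$ assert that every maximal subset of the first $h$ weights fitting in capacity $\rho$ has sum $\rho$. Then (S2) is $\Phi(r,p_j-p_i)$.

The longest initial segment that fits is maximal. Hence $\Phi(h,\rho)$ is false unless $\rho\in\{s_0,\dots,s_h\}$. It is true for $\rho=s_h$. For $\rho\in\{s_0,\dots,s_{h-1}\}$,
$$\Phi(h,\rho)\iff\Phi(h-1,\rho)\ \text{ and }\ \bigl[v_h>\rho\ \text{ or }\ \Phi(h-1,\rho-v_h)\bigr].$$
The bracket accounts for the maximal subsets that use weight $h$. Those that omit it are exactly the maximal subsets of the first $h-1$ weights. Indeed, such a subset either omits a weight at most $v_h$ that does not fit, or has sum $s_{h-1}=\rho$. Only $O(r^2)$ pairs $(h,\rho)$ need to be evaluated. ∎

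### B. Survival with Friends

*Example 3.* Consider the following environment.

1. Powers: $p=[2,2,2,5]$.
2. Relations: countries 1, 2 and 3 are mutual friends, and 1 and 4 are the only adversaries.

The alliance has power $6>5$, as [1, Theorem 2] requires for its guaranteed survival. Nevertheless $u_{41}=5$ is an equilibrium in which country 1 is unsafe, because neither friend can rescue it alone.

The preceding constructions do carry over when the unsafe countries have no friends.

**Theorem 5.** *Consider any environment, and let $U$ be an equilibrium of the game obtained by deleting its friend relations. If no country that is unsafe under $U$ has a friend in the original environment, then $U$ is an equilibrium of the original game.*

*Proof:* Fix a country $j$. All its friends survive, and it cannot raise its own support above $\sigma_j=p_j$. A profitable deviation must therefore strictly enlarge its set of contained adversaries. Returning the deviation's transfers to the reserve changes no adversary's state. The result would be a profitable deviation in the game without friends. ∎

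In particular, (5) is sufficient for safety in every environment, with containability computed in the adversary graph. Also, whatever the other countries' relations, a country with no friends and at least two adversaries survives in every equilibrium if and only if $p_i\ge t_i$.

**Theorem 6.** *When friend relations are allowed:*

(a) *deciding whether a given country survives in every equilibrium is coNP-hard;*

(b) *deciding whether a given country is the only survivor in some equilibrium is strongly NP-hard, and so is deciding whether a given outcome occurs in equilibrium.*

*Proof:* Let $a_1,\dots,a_r$ be positive integers with sum $dB$, where $B$ is an integer. Deciding whether they can be split into $d$ groups of sum $B$ is NP-complete for $d=2$, and strongly NP-complete when $d$ is part of the input [9]. Write $a(J)=\sum_{j\in J}a_j$.

(a) Take $d=2$ and $L=2r+1$, and form the following environment.

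1. Powers: *items* $j=1,\dots,r$ have power $La_j$. Three further countries $b,i,h$ have powers $LB,1,2$.
2. Adversaries: $b$ and each item; $h$ and $i$.
3. Friends: $i$ and each item.

We show that $i$ is unsafe in some equilibrium exactly when a split exists.

Given a split $J_1,J_2$, let $b$ attack each $j\in J_1$ with $p_j$. Let the items of $J_2$ spend everything on $b$, and let $h$ spend everything on $i$. Then $i$ is unsafe, and it can neither save itself nor contain $h$. An item of $J_1$ that helps $i$ becomes unsafe, and an item of $J_2$ that helps $i$ makes $b$ safe. Country $b$ needs all its power to contain $J_1$, and $h$ attains all its goals. This is an equilibrium.

Conversely, let $i$ be unsafe in an equilibrium. If an item had both $\tau_j\le p_j-2$ and $c_j\le p_j-2$, it could give 2 to $i$, keep its commitment and survive. That would be profitable. So the items split into a set $J_1$ on which $\tau_j>p_j-2$ and a set $J_2$ on which $c_j>p_j-2$.

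The threats to the items sum to at most $p_b=LB$. By Lemma 1(a), so do their commitments. Hence $La(J_\nu)-2r\le LB$ for $\nu=1,2$. Since $L>2r$, both groups have sum at most $B$, and therefore exactly $B$.

(b) Put $\gamma=2d+3$, $\theta=2d+6$ and $L=(r+1)\theta$, and form the following environment.

1. Powers: items $j=1,\dots,r$ have power $La_j$, and $d$ *bins* have power $LB-1$. Countries $g,h,k$ have powers $\gamma,\theta,1$. With $Q$ the sum of all these powers, a last country $i$ has power $2(r+2)Q$.
2. Adversaries: $i$ and each of $g$, $h$ and the items; each item and each bin; $h$ and $k$.
3. Friends: $g$ and each bin; $k$ and each item.

Country $i$ is safe under every allocation, so its being the only survivor specifies the whole outcome.

Given a split, assign one group to each bin. Let $i$ attack each adversary with $2Q$. Let each item spend everything on its bin, let each bin give $\gamma$ to $g$, and let $h$ spend everything on $k$.

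The items, $g$ and $h$ are then unsafe whatever the countries other than $i$ do. A bin faces the threat $LB$, so it cannot save itself, and its deficit $\gamma+1$ exceeds the power of $g$. Country $k$ cannot save itself and has deficit $2d+5$. An item can spare only $\gamma+1=2d+4$ without making its bin safe. So this is an equilibrium in which only $i$ survives.

Conversely, consider any equilibrium in which only $i$ survives. No bin $b$ can save itself, so $\tau_b>LB-1+u_{gb}$. The threats to the bins sum to at most $dLB$. It follows that
$$\tau_b\le LB+d-1,\qquad u_{gb}<d .$$
Country $g$ attains no goal, so even its whole power must be too little to rescue $b$. Thus
$$\tau_b-\sigma_b>\gamma-u_{gb}>\theta/2. \tag{6}$$

A transfer of $\theta$ would rescue $k$, so every item has $c_j>p_j-\theta>0$. By (6), positive commitments to two bins would give $c_j<p_j-\theta$. Each item is therefore committed to exactly one bin, and spends more than $p_j-\theta$ on it.

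For the set $J_b$ of items committed to $b$, we obtain
$$La(J_b)-r\theta\le\tau_b\le LB+d-1.$$
Since $L>r\theta+d-1$, this gives $a(J_b)\le B$ for every bin. The sets $J_b$ are the required split. All powers are polynomially bounded in $r$, $d$ and $B$, so the hardness is strong. ∎

## IV. Unique Predictions for Survival

Following [1, Theorem 6], we say that the PAG has a *unique prediction* if no country is safe in one equilibrium and unsafe in another.

### A. Joint Domination and Protection

In [1], a country's *domination* consists of itself, its adversaries and their friends, provided its power is at least that of those adversaries plus that of their friends. A cover of all countries by dominations and protectorates is stated there to give a unique prediction. With friends present, this can fail.

*Example 4.* Consider the following environment.

1. Powers: $p=[20,3,3,4,1]$.
2. Relations: $\mathcal A_1=\{2,3,5\}$, $\mathcal A_4=\{2,3\}$ and $\mathcal F_4=\{5\}$, with no other related pairs.

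The domination of country 1 includes every country. Let country 1 attack countries 2, 3 and 5 with 3, 3 and 1. If all other power is held in reserve, country 4 is safe. If countries 2 and 3 instead spend everything on country 4, it is unsafe. In neither allocation can any deviation attain a new goal, so both are equilibria.

A valid condition must bound the power that can be tied down elsewhere. Put $q_k=p_k+p(\mathcal F_k)$. Let $w_k=0$ if $\mathcal F_k=\emptyset$ and $p_k>t_k$, and let $w_k=\min\{q_k,t_k\}$ otherwise. Define
$$C_i(Y)=\sum_{k\in\mathcal A_Y\setminus\{i\}}w_k+\sum_{k\in\mathcal F_Y\setminus\{i\}}t_k .$$

*Joint domination.* Country $i$ is *jointly dominated* if some nonempty $Y\subseteq\mathcal A_i$ satisfies
$$\sum_{j\in Y}(p_j-q_i)\ge C_i(Y).$$

*Joint protection.* Country $i$ is *jointly protected* if $p_i\ge t_i$, or if some nonempty $Y\subseteq\mathcal F_i$ satisfies
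$$\sum_{j\in Y}(p_j-t_j-t_i)\ge C_i(Y).$$

**Theorem 7.** *In any environment, a jointly dominated country is safe in no equilibrium, and a jointly protected country is unsafe in no equilibrium. In particular, the prediction is unique if every country is of one of these two kinds.*

*Proof:* A contained country $k$ has $\sigma_k\le w_k$. Hence Lemma 1(a) gives
$$\sum_{j\in Y}c_j\le C_i(Y)$$
whenever $i$ is an attained goal of no member of $Y$.

Suppose $i$ is jointly dominated through $Y$ and is safe. Then some $j\in Y$ has $p_j-c_j\ge q_i$. Let $j$ pay its commitments, attack $i$ with $q_i$, and reserve the rest. Its transfers to friends do not rise, so its own support does not fall. It keeps all its goals and contains $i$, which is profitable.

Suppose $i$ is jointly protected and unsafe. If $p_i\ge t_i$, it can save itself by reserving all its power. Otherwise some $j\in Y$ has $p_j-c_j\ge t_j+t_i$. Let $j$ pay its commitments, give $t_i$ to $i$, and reserve at least $t_j$. It survives, keeps its goals and rescues $i$, which is profitable. ∎

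Without friends, the cover of [1] requires each country to satisfy $p_j\ge t_j$ or to be an adversary of such a country $j$. In the latter case it is jointly dominated through $Y=\{j\}$. Theorem 7 therefore includes the case of [1, Theorem 6] without friends.

The inclusion is strict. Take $p=[20,3,3,2,2]$ with $\mathcal A_2=\mathcal A_3=\{1,4,5\}$ and no other related pairs. The cover of [1] reaches only countries 1, 2 and 3, while countries 4 and 5 are jointly dominated through $Y=\{2,3\}$.

### B. An Exact Condition without Friends

**Theorem 8 (Unique Prediction).** *Suppose no country has a friend.*

(a) *Assume $p_k\ne t_k$ for all $k$. The prediction is unique if and only if every country $i$ satisfies $p_i>t_i$, is a sheltered leaf, or is jointly dominated. This can be tested in polynomial time.*

(b) *Without that assumption, deciding whether the prediction is unique is coNP-complete, even for bipartite graphs with powers in $\{1,3\}$.*

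*Proof:* (a) Sufficiency follows from Theorems 4 and 7. Let $W=\{k:p_k<t_k\}$. Here $q_i=p_i$ and
$$C_i(Y)=p\bigl(\mathcal A_Y\cap(W\setminus\{i\})\bigr).$$
Joint domination is thus the failure of a system of the form (3), which one maximum flow detects. Together with Theorem 4, this gives the polynomial-time test.

For necessity, assume the prediction is unique, and let $R$ be the set of countries that are unsafe in some equilibrium. By Theorem 4, $R\subseteq W$, and $W\setminus R$ is the set of sheltered leaves. We must show that each member of $R$ is jointly dominated.

By uniqueness, every member of $R$ is contained in every equilibrium. Since every plan can be completed to an equilibrium plan,
$$R\cup Z\text{ is containable whenever }Z\text{ is containable.} \tag{7}$$

We claim that no country $j$ has among its adversaries both a country $i\in R$ and a sheltered leaf $\ell$. Suppose one does, and let $M$ be a maximal packing at $j$ containing $\ell$. It is perfect by (S2), and $R\cup M$ is containable by (7).

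If a non-leaf $k\in\mathcal A_j$ belonged to $W$, it would belong to $R$. Lemma 2(a) for $M\cup\{k\}$, followed by (S1) for $\ell$, would give
$$p_j+p_k\le t_k\le p_k+p_\ell<p_k+p_j,$$
which is impossible. So every non-leaf $k\in\mathcal A_j$ has $p_k>t_k$. Consequently (S1) holds for every leaf at $j$, and $\mathcal A_j\cap R$ consists of leaves. Since $M$ is perfect and $R\cup M$ is containable, $\mathcal A_j\cap R\subseteq M$.

The leaf $i$ has $p_i<p_j$ and is not sheltered, so it lies in an imperfect maximal packing $M'$. Each member of $M'$ is weaker than $j$ and violates (S2). Hence $M'\subseteq\mathcal A_j\cap R\subseteq M$. Maximality gives $M'=M$, contradicting the imperfection of $M'$. This proves the claim.

Now fix $i\in R$. The set $R\setminus\{i\}$ is containable by (7), and $i$ is safe in no equilibrium. By Theorem 3, some nonempty $Y\subseteq\mathcal A_i$ satisfies
$$\sum_{j\in Y}(p_j-p_i)\ge p\bigl(\mathcal A_Y\cap(R\setminus\{i\})\bigr).$$
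The claim gives $\mathcal A_Y\cap R=\mathcal A_Y\cap W$, so the right side equals $C_i(Y)$. Thus $i$ is jointly dominated.

(b) Non-uniqueness is certified by a country that fails the test of Theorem 4, together with a set $T$ for it as in Theorem 3. The problem is therefore in coNP.

For hardness, use the environment in the proof of Theorem 3. Each triple has $p_k=t_k=3$, so it is never unsafe. Each element is jointly dominated by any triple containing it, so it is safe in no equilibrium. Country $i$ has at least three adversaries and $p_i<t_i$, so by Theorem 4 it is unsafe in some equilibrium. The prediction is therefore unique exactly when $i$ is safe in no equilibrium, that is, when there is no exact cover. ∎

## V. Conclusion

Without friends, the equilibrium outcomes of the PAG on any graph are determined by two flow conditions. They yield exact criteria for sole survival, safety, guaranteed survival and, in the absence of ties $p_k=t_k$, unique prediction.

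Two questions remain. The first is which classes of environments with friends still admit efficient exact tests, given Theorem 6. The second is which outcomes of Theorem 1 persist when countries may trade one goal for several others, as in [5].
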